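# Sharp Coverage Rates for Split Conformal Prediction under Summable Functional Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction remains approximately valid for a stationary time series when the threshold indicators of its scores have functional dependence coefficients with a finite sum $\Theta$. With $n$ calibration points, the known bounds on marginal coverage error are of order $n^{-1/3}$ in general and $n^{-1/2}$ under a bounded conditional density. We show that the exact worst-case exponents are $1/2$ and $2/3$. For a fixed predictor and a continuous score distribution, the error is at most $10\Theta/\sqrt n$. If the conditional score density is at most $L$ times the marginal density near the target quantile, the error is $O\{L^{1/3}(\Theta^2/n)^{2/3}\}$. We construct stationary processes, depending on $n$, whose undercoverage matches the smaller of these bounds up to a constant. The construction applies whenever the permitted values of $\Theta$ and $L$ exceed a constant determined by the nominal level and $\Theta/\sqrt n$ is small. The proofs rest on a decoupling inequality for random distribution functions and on a binary process that has bounded total dependence and unusually regular partial sums.

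## 1 Introduction

Split conformal prediction uses an order statistic of past prediction errors to set the width of the next prediction interval (Vovk et al., 2005; Lei et al., 2018). For exchangeable scores without ties, its coverage is within $1/(n+1)$ of the nominal level. In a time series, the next score depends on the data that determined the cutoff. How much coverage can this dependence cost, and how much of the loss is prevented when the next score has a bounded conditional density? We answer both questions under summable functional dependence.

Consider a forecaster who has just had a run of unusually small errors. The run lowers the cutoff slightly. If it also makes the next error more likely to fall just above the lowered cutoff, coverage is lost. Each effect uses part of the available temporal dependence, and the worst-case loss is determined by how the two can be combined.

Our starting point is Theorem 1 of Zhai, Cheng and Wu (2026a), which uses the functional dependence measure (FDM) of Wu (2005a). Writing $\Theta$ for the sum of the indicator FDM, it bounds the coverage error by a multiple of $(\Theta^2/n)^{1/3}$. With a local bound $L$ on the ratio of conditional to marginal density, its leading term becomes $L\Theta/\sqrt n$. No lower bound is given. Both proofs control the distance from the cutoff to the population quantile, which is typically of order $n^{-1/2}$. A faster rate requires showing that the upward and downward errors of the cutoff cancel, even though the test score depends on them.

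Other quantitative results concern different classes of processes. Oliveira et al. (2024) treat $\beta$-mixing data. Barber and Pananjady (2026) sharpen the coverage loss to $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$ and give a lower bound in terms of mixing coefficients. Summable FDM does not imply mixing, so these results do not settle our questions. Zhai, Cheng and Wu (2026b) allow a predictor fitted on the same series and assume polynomially decaying predictive dependence. Their short-memory exponents are again $1/3$ and $1/2$; we do not treat that setting. Halkiewicz (2026) uses physical dependence for rolling calibration, with a lower bound that comes from distributional drift. All processes in this paper are stationary.

The paper makes three contributions.

1. **Faster coverage bounds.** Under the assumptions of Zhai, Cheng and Wu (2026a), we improve the density-free exponent from $1/3$ to $1/2$ and the conditional-density exponent from $1/2$ to $2/3$.
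2. **Matching lower bounds.** We show that the worst-case error has order $\min\{\Theta/\sqrt n,\ L^{1/3}(\Theta^2/n)^{2/3}\}$, with no logarithmic gap. This holds jointly in $n$, $\Theta$ and $L$, once $\Theta$, $L$ and $\sqrt n/\Theta$ exceed a constant depending on the nominal level.
3. **Two tools.** We bound the error made by treating a random distribution function as independent of its argument. We also construct, for each $n$, a binary process whose FDM sum is bounded independently of $n$ and whose $n$-term sum fluctuates by only $O(n^{1/4})$.

Section 2 fixes notation. Section 3 states the upper bounds, and Section 4 describes the processes that attain them. The appendices contain all proofs.

## 2 Setup

Let $(X_t,Y_t)$ be a stationary time series and $\widehat\mu$ a fixed predictor. Suppose that the scores $V_t=|Y_t-\widehat\mu(X_t)|$ have the form $V_t=H(\ldots,\varepsilon_{t-1},\varepsilon_t)$, with iid and possibly vector-valued innovations. Put $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$. For $0<\alpha<1$, let
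$$p=1-\alpha,\qquad \gamma=\min\{p,1-p\},\qquad k_n=\lceil (n+1)p\rceil .$$
The cutoff $\widehat q_n$ is the $k_n$th smallest of $V_1,\ldots,V_n$, or $\infty$ if $k_n>n$. The interval $\widehat\mu(X_t)\pm\widehat q_n$ covers $Y_t$ exactly when $V_t\le\widehat q_n$.

For a function $Z$ of the innovations, $Z^{(B)}$ denotes its value after the innovations indexed by $B$ are replaced by independent copies. Write $Z^{(j)}$ when $B=\{j\}$, $Z^*=Z^{(0)}$, and $d_j(Z)=\|Z-Z^{(j)}\|_2$. The indicator FDM and its sum are
$$\theta_k=\sup_v\|\mathbf 1\{V_k\le v\}-\mathbf 1\{V_k^*\le v\}\|_2,\qquad \Theta=\sum_{k\ge0}\theta_k .$$

Let $F$ be the marginal CDF of the scores. When $F$ is continuous, $U_t=F(V_t)$ is uniform and $V_t=F^{-1}(U_t)$ almost surely. Passing to $U_t$ therefore changes neither $\theta_k$ nor the coverage events. On this scale we write $\widehat u$ for the cutoff and
$$K_t(v)=\mathbb P(U_t\le v\mid\mathcal F_{t-1})$$
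for the conditional CDF, obtained by integrating out $\varepsilon_t$.

## 3 General coverage bounds

**Assumption 1 (Summable dependence).** $F$ is continuous and $\Theta<\infty$.

**Assumption 2 (Local conditional density).** For some $1\le L<\infty$ and $0<e\le\gamma$, the function $K_t$ is almost surely $L$-Lipschitz on $[p-e,p+e]$.

Assumption 1 is that of Zhai, Cheng and Wu (2026a). Their Theorem 1(ii) also requires a marginal density at least $c_f$ and a conditional density at most $L_0$ within distance $e_0$ of the population quantile. This implies Assumption 2 with $L=L_0/c_f$ and $e=c_fe_0$.

**Theorem 1 (Marginal coverage bounds).** *Let Assumption 1 hold, and let $t>n\ge1$.*

*(i) We have*
$$|\mathbb P(V_t\le\widehat q_n)-(1-\alpha)|\le \frac{10\,\Theta}{\sqrt n}.$$

*(ii) If Assumption 2 also holds, then, for a universal constant $C$,*
$$|\mathbb P(V_t\le\widehat q_n)-(1-\alpha)|\le C\left\{L^{1/3}\Big(\frac{\Theta^2}{n}\Big)^{2/3}+\frac{\Theta^2}{ne}\right\}.$$

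*Proof: Appendices A.2 and A.4.*

Ties are allowed in both parts. Part (i) attains, without any density, the exponent previously known only with one. Part (ii) is of smaller order than the usual sampling error of the cutoff. The cancellation behind it comes from the following inequality.

**Proposition 2 (Decoupling).** *Let $K:\mathbb R\to[0,1]$ be a random nondecreasing $L$-Lipschitz function and $Q$ a square-integrable random variable, both determined by the innovations. Suppose that $\overline K(v)=\mathbb EK(v)$ is 1-Lipschitz and that, for all $j$,*
$$\sup_v\mathbb E|K(v)-K^{(j)}(v)|\le b_j^2,\qquad d_j(Q)\le\delta,$$
*where $b_j\ge0$ and $b=\sum_jb_j<\infty$. Then, for a universal constant $C$,*
$$|\mathbb EK(Q)-\mathbb E\overline K(Q)|\le CL^{1/3}(b\delta)^{2/3}.$$

*Proof: Appendix A.3.*

The proof reveals the innovations in order of their influence on $K$, regardless of their order in time. Approximating a function by its most influential coordinates is familiar from junta theorems (Friedgut, 1998). Here the approximation is made at every dyadic scale, and each increment is compared with a copy of $Q$ that is independent of it.

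## 4 A study of least favorable processes

The next theorem shows that neither rate in Theorem 1 can be improved. The value $L=\infty$ means that no density bound is imposed.

**Theorem 3 (Matching undercoverage).** *There are constants $c_\alpha,C_\alpha>0$ with the following property. Suppose that*
$$C_\alpha\le\vartheta\le\sqrt n/C_\alpha,\qquad C_\alpha\le L\le\infty. \tag{1}$$
*Then there is a stationary score process with uniform marginal, no ties, $\Theta\le\vartheta$, and conditional density given $\mathcal F_{t-1}$ at most $L$ on all of $[0,1]$, such that*
$$\mathbb P(V_{n+1}\le\widehat q_n)\le1-\alpha-c_\alpha\min\left\{\frac{\vartheta}{\sqrt n},\ L^{1/3}\Big(\frac{\vartheta^2}{n}\Big)^{2/3}\right\}.$$

*Proof: Appendix B.*

Fix $\alpha$ and $e$. Let $\mathcal P(\vartheta,L)$ consist of the processes that satisfy Assumption 1 with $\Theta\le\vartheta$ and, if $L<\infty$, Assumption 2. Theorems 1 and 3 give, uniformly over the range (1),
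$$\sup_{\mathcal P(\vartheta,L)}|\mathbb P(V_{n+1}\le\widehat q_n)-(1-\alpha)|\asymp
\begin{cases}L^{1/3}(\vartheta^2/n)^{2/3},&L\le\sqrt n/\vartheta,\\[2pt] \vartheta/\sqrt n,&L\ge\sqrt n/\vartheta.\end{cases}$$
Thus a conditional-density bound improves the worst-case order exactly when it is of smaller order than $\sqrt n/\vartheta$.

We describe the construction informally. Bursts of small scores of length $D$ begin at rate $\lambda$, and each is offset $M$ steps later by a burst of large scores. A burst that has not been offset by time $n$ lowers the cutoff by about $h=D/n$. While an offset is pending, each score falls with probability $\kappa$ into a band of marginal mass about $h$ just below the population quantile. A test score in this band is then missed.

The two effects contribute about $D\sqrt\lambda$ and $M\sqrt{\lambda\kappa}$ to $\Theta$. The conditional density on the band is about $\kappa/h\asymp1/(\lambda M)$. Setting these three quantities equal to $\vartheta$, $\vartheta$ and $L$ gives $h^3\asymp L\vartheta^4/n^2$.

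For fixed $\vartheta$ and $L$, a burst changes the count of small scores by only about $n^{1/3}$. Ordinary fluctuations of order $\sqrt n$ would hide it. The main difficulty is to suppress these fluctuations while keeping $\Theta$ bounded.

**Proposition 4 (A balanced binary process).** *For each $p\in(0,1)$ there is $C_p<\infty$ such that, for every $n$, some $\{0,1\}$-valued process $I_t=H_n(\ldots,\varepsilon_{t-1},\varepsilon_t)$ satisfies*
$$\sum_{k\ge0}\|I_k-I_k^*\|_2\le C_p,\qquad \mathbb E\Big|\sum_{t=1}^nI_t-np\Big|\le C_pn^{1/4}.$$

*Proof: Appendix C.*

We first round the constant sequence $p$ along the Cartesian tree (Vuillemin, 1980) of iid labels, in the spirit of pivotal sampling (Deville and Tillé, 1998). Used directly, this rounding allows a contribution of order one to the FDM sum at every dyadic scale. We therefore expand each rounding decision by inclusion–exclusion and move the terms onto sparse sets of lags. These are universal sets in the sense of Alon, Bukh and Sudakov (2009): they contain a translate of every small configuration. Two stationary queues (Loynes, 1962) then turn the relocated integers back into bits.

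## 5 Discussion

Summable indicator FDM permits a coverage loss of order $n^{-1/2}$, and a bounded conditional density reduces the worst case to $n^{-2/3}$. Both are far larger than the $O(\log n/n)$ loss that follows from Barber and Pananjady (2026) under geometric mixing. Theorem 3 shows that no uniform bound in terms of $\Theta$ and $L$ can close this gap.

The least favorable process depends on $n$, and we do not claim that one process attains the rate at every sample size. Its dependence is concentrated on particular lags, so faster rates may hold when $\theta_k$ decays regularly. The lower bound concerns the standard split conformal cutoff, and its constants are not optimized.

## References

- Alon, N., Bukh, B. and Sudakov, B. (2009). Discrete Kakeya-type problems and small bases. *Israel J. Math.* 174.
- Barber, R. F. and Pananjady, A. (2026). Predictive inference for time series: why is split conformal effective despite temporal dependence? *Algorithmic Learning Theory*; arXiv:2510.02471.
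- Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* 85.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.
- Halkiewicz, S. M. S. (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *J. Amer. Statist. Assoc.* 113.
- Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58.
- Oliveira, R. I., Orenstein, P., Ramos, T. and Romano, J. V. (2024). Split conformal prediction and non-exchangeable data. *J. Mach. Learn. Res.* 25.
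- Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.
- Vuillemin, J. (1980). A unifying look at data structures. *Comm. ACM* 23.
- Wu, W. B. (2005a). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci.* 102.
- Wu, W. B. (2005b). On the Bahadur representation of sample quantiles for dependent sequences. *Ann. Statist.* 33.
- Zhai, P. S., Cheng, M. and Wu, W. B. (2026a). Conformal coverage for time series: validity and inference. arXiv:2609.33868.
- Zhai, P. S., Cheng, M. and Wu, W. B. (2026b). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

## Appendix A. Proofs of the upper bounds

Appendix A.1 collects standard inequalities. Appendices A.2, A.3 and A.4 prove Theorem 1(i), Proposition 2 and Theorem 1(ii), in that order. Throughout, $A=\Theta^2/n$ and $C$ is a universal constant that may change between lines. Notation introduced in an appendix is local to it.

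### A.1 Resampling inequalities and ranks

For square-integrable functions $Z,Z'$ of the innovations and a finite set $B$,
$$|\operatorname{Cov}(Z,Z')|\le\sum_jd_j(Z)d_j(Z'),\qquad \|Z-Z^{(B)}\|_2^2\le\sum_{j\in B}d_j(Z)^2. \tag{2}$$
The first inequality follows from orthogonality of the martingale differences
$$\mathbb E(Z\mid\mathcal F_j)-\mathbb E(Z\mid\mathcal F_{j-1})=\mathbb E(Z-Z^{(j)}\mid\mathcal F_j).$$
The second is the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986), applied conditionally on the innovations outside $B$.

If $Z_t$ is the time shift of $Z_0$ and $\sum_jd_j(Z_0)\le b$, then the triangle inequality, (2) and Young's convolution inequality give
$$d_j\Big(\sum_tw_tZ_t\Big)\le b\max_t|w_t|,\qquad \operatorname{Var}\Big(\sum_tw_tZ_t\Big)\le b^2\sum_tw_t^2. \tag{3}$$

For $v\in[0,1]$, let $\nu(v)=n^{-1}\sum_{i=1}^n\mathbf 1\{U_i\le v\}-v$. By (3), $d_j(\nu(v))\le\Theta/n$ and $\mathbb E\nu(v)^2\le A$. Applying (3) to the single indicator $\mathbf 1\{U_0\le1/2\}$ gives $\Theta\ge1/2$, so $1/n\le4A$. Since $np\le k_n<(n+1)p+1$,
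$$v<\widehat u\ \Longrightarrow\ v+\nu(v)\le p+1/n,\qquad v\ge\widehat u\ \Longrightarrow\ v+\nu(v)\ge p. \tag{4}$$
These implications also hold with ties and when $\widehat u=\infty$. We write $\psi(x)=\min\{x^2,1\}$, which is 2-Lipschitz.

### A.2 The density-free bound

**Lemma 5 (Coverage errors far from the quantile).** *Under Assumption 1, for every $u>0$, each of $\mathbb P(p+u<U_t\le\widehat u)$ and $\mathbb P(\widehat u<U_t\le p-u)$ is at most $24A/u$.*

*Proof.* If $u<2/n\le8A$, the bound exceeds one. Otherwise take $w\ge u$ with $p+w<1$, and set
$$g=\mathbf 1\{p+w<U_t\le p+2w\},\qquad Z=\psi\{2\nu(p+w)/w\}.$$
If $g=1$ and $U_t\le\widehat u$, then (4) gives $\nu(p+w)\le-w/2$, so $Z=1$. By (2),
$$\mathbb E(gZ)\le\mathbb Eg\,\mathbb EZ+\sum_jd_j(g)d_j(Z)\le w\cdot\frac{4A}{w^2}+2\Theta\cdot\frac{4\Theta}{nw}=\frac{12A}{w}.$$
Summing over $w=2^iu$, $i\ge0$, proves the first bound. For the second, use the intervals $(p-2w,p-w]$ and the fact that $\widehat u\le p-w$ forces $\nu(p-w)\ge w$. ∎

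*Proof of Theorem 1(i).* Lemma 5 gives $|\mathbb P(U_t\le\widehat u)-p|\le u+24A/u$. Take $u=\sqrt{24A}$. ∎

### A.3 Decoupling by order of influence

*Proof of Proposition 2.* By an arbitrarily small increase of $b$, we may assume that all $b_j$ are positive. Order them as $b_{(1)}\ge b_{(2)}\ge\cdots$. Let $B_r$ index the $2^r$ largest, let $B_{-1}=\emptyset$, and put $\beta_r^2=\sum_{j\in B_r\setminus B_{r-1}}b_j^2$. For $r\ge1$ we have $\beta_r\le2^{(r-1)/2}b_{(2^{r-1})}$. Cauchy condensation therefore gives
$$\sum_{r\ge0}2^{r/2}\beta_r\le4b. \tag{5}$$

Fix $h>0$. Let $\widetilde K$ be the linear interpolation of the values $\widetilde K(ih)=K((i+1)h)$, $i\in\mathbb Z$. Then $K(v)\le\widetilde K(v)\le K(v+2h)$. Define the centered, piecewise linear functions
$$G_r(v)=\mathbb E\{\widetilde K(v)\mid\varepsilon_j,\ j\in B_r\}-\mathbb E\{\widetilde K(v)\mid\varepsilon_j,\ j\in B_{r-1}\}.$$
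Martingale convergence at the countably many grid points, followed by bounded convergence, yields
$$\mathbb EK(Q)\le\mathbb E\widetilde K(Q)\le\mathbb E\overline K(Q)+2h+\sum_{r\ge0}|\mathbb EG_r(Q)|. \tag{6}$$

For grid points $v<w$, the increment $Z=\widetilde K(w)-\widetilde K(v)$ lies in $[0,L(w-v)]$. Hence $d_j(Z)^2\le2L(w-v)b_j^2$. The variable $G_r(w)-G_r(v)$ is the conditional expectation of $Z-Z^{(B_r\setminus B_{r-1})}$ given the innovations in $B_r$. By (2),
$$\|G_r(w)-G_r(v)\|_2^2\le2L(w-v)\beta_r^2. \tag{7}$$

We next bound the largest slope from a fixed real point $v$,
$$S_r(v)=\sup_{w\ne v}\frac{|G_r(w)-G_r(v)|}{|w-v|}.$$
Let $v_0=h\lfloor v/h\rfloor$ and $M_m=\max_{|i|\le2^m}|G_r(v_0+ih)-G_r(v_0)|$. We use the Rademacher–Menshov argument. Each increment in this maximum is a sum of at most one dyadic increment of each length $2^lh$, $0\le l\le m$. By (7), the squares of all dyadic increments of one length in this range have total expectation at most $4L2^mh\beta_r^2$. Thus
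$$\|M_m\|_2\le2(m+1)\sqrt{2^mLh}\,\beta_r.$$
The quotient defining $S_r(v)$ is at most $2M_1/h$ when $|w-v_0|\le2h$. It is at most $8M_m/(2^mh)$ when $2^{m-1}h<|w-v_0|\le2^mh$ and $m\ge2$. Summing over $m$ gives
$$\sup_v\|S_r(v)\|_2\le C\beta_r\sqrt{L/h}.$$

The variable $Q_r=Q^{(B_r)}$ is independent of the function $G_r$, so $\mathbb EG_r(Q_r)=0$. Also $\|Q-Q_r\|_2\le2^{r/2}\delta$ by (2). Therefore
$$|\mathbb EG_r(Q)|\le\|S_r(Q_r)\|_2\,\|Q-Q_r\|_2\le C2^{r/2}\beta_r\,\delta\sqrt{L/h}.$$
By (5) and (6), $\mathbb EK(Q)-\mathbb E\overline K(Q)\le2h+Cb\delta\sqrt{L/h}$. Interpolating the values $K((i-1)h)$ gives the same bound for the opposite difference. Optimizing over $h$ finishes the proof. ∎

### A.4 The bound under a conditional density

*Proof of Theorem 1(ii).* Put $h=L^{1/3}A^{2/3}+A/e$, so that $h\ge2A\ge1/(2n)$. By part (i), we may assume $h\le\sqrt A$. Let $u_0=A/h\le e$, and let $\chi(v)$ be the point of $[p-u_0,p+u_0]$ nearest to $v$. Define the tolerance
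$$s(v)=h\left\{1+\frac{(\chi(v)-p)^2}{4A}\right\},$$
which is $1/2$-Lipschitz. Partition $(p-u_0,p+u_0]$ into cells $(v_i,v_{i+1}]$ by
$$v_0=p-u_0,\qquad s_i=s(v_i),\qquad v_{i+1}=\min\{v_i+s_i/4,\ p+u_0\}.$$
On cell $i$ we have $|s(v)-s_i|\le s_i/8$. Let $R(w)=\nu(w)-\nu(p)$. Let $\mathcal E$ be the event that $U_t$ lies in some cell $i$ and $|R(w)|>s_i/2$ at one of its endpoints $w$.

*Step 1: $\mathbb P(\mathcal E)\le Ch$.* Jensen's inequality gives $\mathbb E|K_t(v)-K_t^{(j)}(v)|\le\theta_{t-j}^2$ for $j<t$. With Assumption 2, this implies
$$\sum_jd_j\{K_t(w)-K_t(v)\}\le\Theta\sqrt{2L|w-v|},\qquad v,w\in[p-e,p+e]. \tag{8}$$
Fix an endpoint $w$ of cell $i$ and put $u=|w-p|$. As in Wu (2005b), split $R(w)=R_1+R_2$, where
$$R_2=\frac1n\sum_{l=1}^n\{K_l(w)-K_l(p)-(w-p)\}$$
and $R_1$ is an average of martingale differences, each with variance at most $u$. By (3) and (8),
$$\mathbb ER_1^2\le4Au,\qquad \mathbb ER_2^2\le2LAu,\qquad d_j(R_2)\le\Theta\sqrt{2Lu}/n.$$

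Let $g=K_t(v_{i+1})-K_t(v_i)$. Then $0\le g\le Ls_i$, $\mathbb Eg\le s_i$, and $\sum_jd_j(g)\le\Theta\sqrt{2Ls_i}$. Since $R(w)$ is $\mathcal F_{t-1}$-measurable,
$$\begin{aligned}
\mathbb P\{v_i<U_t\le v_{i+1},\ |R(w)|>s_i/2\}
&\le\mathbb E\{g\,\psi(4R_1/s_i)\}+\mathbb E\{g\,\psi(4R_2/s_i)\}\\
&\le\frac{64LAu}{s_i}+\frac{32LAu}{s_i}+16LA\sqrt{\frac u{s_i}}.
\end{aligned}$$
We used $g\le Ls_i$ for the first expectation and (2) for the second. The right side is at most $CLA(1+|v_i-p|/s_i)$.

All cells but the last have length $s_i/4$, and $|v_i-p|/s_i\le\sqrt A/h$ for every cell. Hence
$$\sum_i\Big(1+\frac{|v_i-p|}{s_i}\Big)\le1+\frac{\sqrt A}h+C\int_{p-u_0}^{p+u_0}\Big\{\frac1{s(v)}+\frac{|v-p|}{s(v)^2}\Big\}dv\le\frac{CA}{h^2}.$$
It follows that $\mathbb P(\mathcal E)\le CLA^2/h^2\le Ch$.

*Step 2: stable substitutes for the cutoff.* Define $Q_\pm$ by
$$Q_+-s(Q_+)=p+1/n-\nu(p),\qquad Q_-+s(Q_-)=p-\nu(p).$$
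The maps $v\mapsto v\mp s(v)$ are increasing and have 2-Lipschitz inverses. Thus $d_j(Q_\pm)\le2\Theta/n$ and $|Q_\pm-p|\le2\{h+1/n+|\nu(p)|\}$. In particular $\mathbb E(Q_\pm-p)^2\le CA$. This gives $\mathbb Es(Q_\pm)\le Ch$, and the defining equations then give $|\mathbb EQ_\pm-p|\le Ch$. Since $|v-\chi(v)|\le(v-p)^2/u_0$, we also have $|\mathbb E\chi(Q_\pm)-p|\le Ch$.

Apply Proposition 2 to $K=K_t\circ\chi$, with $\overline K=\chi$, $b\le\Theta$ and $\delta=2\Theta/n$. As $Q_\pm$ is $\mathcal F_{t-1}$-measurable, we obtain
$$|\mathbb P\{U_t\le\chi(Q_\pm)\}-p|\le Ch. \tag{9}$$

*Step 3: comparison.* Suppose that $U_t$ lies in cell $i$ and $\mathcal E$ does not occur. If $U_t\le\widehat u$, then (4) at $v_i$ gives
$$U_t\le p+1/n-\nu(p)+3s_i/4.$$
Since $3s_i/4<s(U_t)$, this implies $U_t<Q_+$. If $U_t>\widehat u$, then (4) at $v_{i+1}$ implies $U_t>Q_-$ in the same way. Consequently, outside $\mathcal E$ and the two events of Lemma 5 with $u=u_0$,
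$$\mathbf 1\{U_t\le\chi(Q_-)\}\le\mathbf 1\{U_t\le\widehat u\}\le\mathbf 1\{U_t\le\chi(Q_+)\}.$$
The excluded events have total probability at most $Ch+48A/u_0\le Ch$. Now use (9). ∎

## Appendix B. Proof of the lower bound

We deduce Theorem 3 from Proposition 4. Appendix B.1 defines the process, Appendix B.2 checks its density and dependence, and Appendix B.3 bounds its coverage.

### B.1 Parameters and construction

Take $(I_t)$ from Proposition 4. Write $\Theta_I$ for its FDM sum and $\Delta=\mathbb E|\sum_{t=1}^nI_t-np|$, so that $|\mathbb EI_t-p|\le\Delta/n$. Set
$$\eta=\frac{\gamma^2}{500},\qquad T=\frac\vartheta{10},\qquad A=\frac{T^2}n,\qquad \rho=\max\Big\{\frac8{\gamma L},\ \eta^{-3/2}\sqrt A\Big\},$$
$$h=(A^2/\rho)^{1/3}=\min\{(\gamma L/8)^{1/3}A^{2/3},\ \sqrt{\eta A}\}.$$
It suffices to prove a coverage loss of at least $\gamma\eta h/16$.

For $C_\alpha$ large, (1) ensures $\rho\le\eta^4$ and $T\ge\Theta_I+1$. Then $A\le h\le1$ and $nh\ge T^{4/3}n^{1/3}$. Enlarging $C_\alpha$, we also have $\Delta+2\le\eta^2nh$. Define
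$$D=\lceil nh\rceil,\qquad M=\lceil nA/h\rceil,\qquad \lambda=\frac A{nh^2},\qquad \kappa=\frac{\eta h}\rho=\frac{\eta h^4}{A^2}.$$
Using $h^2\le\eta A$, direct substitution gives $\lambda,\kappa\in(0,1)$ and
$$\begin{gathered}
\rho\le\lambda M\le2\rho,\qquad D\le2nh\le2\eta M,\qquad M\le n,\qquad n\lambda\ge1,\\
D\sqrt\lambda\le2T,\qquad M\sqrt{\lambda\kappa}\le2T,\qquad T^2n\lambda D\le2\rho(nh)^2.
\end{gathered}\tag{10}$$

Add four independent coordinates to each innovation: $\xi_t\sim\operatorname{Bernoulli}(\lambda)$, $\zeta_t\sim\operatorname{Bernoulli}(\kappa)$, and uniform variables $W_t,W_t'$ on $[0,1]$. Put
$$x_t=\max_{0\le i<D}\xi_{t-i},\qquad y_t=x_t-x_{t-M},\qquad z_t=\max_{D\le i\le M}\xi_{t-i},$$
$$\widetilde I_t=\begin{cases}I_t,&y_t=0,\\ \mathbf 1\{W_t'\le p+\gamma y_t\},&y_t\ne0,\end{cases}
\qquad
\ell_t=\begin{cases}z_t\zeta_t,&\widetilde I_t=1,\\ 2,&\widetilde I_t=0.\end{cases}$$
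We call $\ell_t\in\{0,1,2\}$ the class of time $t$. Class 1 is the band described in Section 4. The score $V_t$ is the probability integral transform of $\ell_t+W_t$. It is stationary, causal and uniform, and has no ties. It is the absolute-error score for $Y_t=V_t$ and $\widehat\mu\equiv0$.

### B.2 Density and dependence

Let $\pi_i=\mathbb P(\ell_t=i)$. Since $\mathbb Ey_t=0$,
$$|\pi_0+\pi_1-p|\le\Delta/n\le\eta^2h. \tag{11}$$
By (10), $\rho/2\le\mathbb P(z_t=1)\le2\rho$ and $\mathbb P(y_t\ne0)\le2\lambda D\le8\eta\rho\le\rho/4$. Also $\mathbb EI_t\ge\gamma/2$. The sequences $I$, $\xi$ and $\zeta$ are independent, so
$$\gamma\eta h/8=\kappa\cdot\frac\rho4\cdot\frac\gamma2\le\pi_1\le2\eta h. \tag{12}$$
In particular $\pi_0,\pi_2\ge\gamma/2$.

On the interval corresponding to class $i$, the conditional density of $V_t$ is $\mathbb P(\ell_t=i\mid\mathcal F_{t-1})/\pi_i$. It is at most $\max\{2/\gamma,\kappa/\pi_1\}\le8/(\gamma\rho)\le L$.

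For $k\ge1$, replacing $\varepsilon_0$ changes $V_k$ only if one of the following occurs:

- $I_k$ changes;
- $\xi_0$ changes and $k\in[0,D)\cup[M,M+D)$;
- $\xi_0$ changes, $k\le M$, and $\zeta_k=1$.

Hence, by (10),
$$\Theta\le1+\Theta_I+2D\sqrt{2\lambda}+M\sqrt{2\lambda\kappa}\le(1+6\sqrt2)T\le\vartheta.$$

### B.3 Coverage

Let $N=\sum_{t=1}^n\widetilde I_t$, and let $N_1$ be the number of calibration times of class 1. Put $S^+=\sum_{n-M<t\le n}x_t$ and $S^-=\sum_{-M<t\le0}x_t$. Then $\sum_{t=1}^ny_t=S^+-S^-$, and
$$N=np+\gamma(S^+-S^-)+R,$$
$$R=\sum_{t=1}^n(I_t-p)-\sum_{t=1}^n|y_t|(I_t-p)+\sum_{t=1}^n|y_t|(\widetilde I_t-p-\gamma y_t).$$
Condition on $\xi$. Apply (3) to the second sum, and note that the third has independent centered terms. This gives
$$\mathbb E(|R|\mid\xi)\le2\Delta+T\Big(\sum_{t=1}^n|y_t|\Big)^{1/2}.$$

Let $\mathbb E'$ denote either the unconditional expectation or the expectation given $\xi_s=1$, for one $s\in[n+1-M,\ n+1-D]$. Such an $s$ is positive, so the conditioning does not affect $S^-$. By (10),
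$$\mathbb E'\sum_{t=1}^n|y_t|\le2n\lambda D+2D\le4n\lambda D,\qquad \mathbb E'S^-\le M\lambda D\le\eta^2nh.$$
Therefore $\mathbb E'|R|\le2\Delta+\sqrt{8\rho}\,nh\le5\eta^2nh$, and
$$\mathbb E'(2+S^-+|R|)\le7\eta^2nh,\qquad \mathbb E'N_1\le\kappa(n\lambda M+M)\le4\eta nh. \tag{13}$$

*A test score of class 2.* Given all the classes, the $W_t$ are iid. The test score is therefore covered with conditional probability $(k_n-N)_+/(n+1-N)$. When the numerator is positive, the denominator exceeds $\gamma n$. Since $k_n<np+2$, (13) gives
$$\mathbb P(\ell_{n+1}=2,\ V_{n+1}\le\widehat q_n)\le7\eta^2h/\gamma.$$

*A test score of class 1.* This class requires $\zeta_{n+1}=1$, an event independent of $\xi$ and of the calibration scores. It also requires $\xi_s=1$ for some $s\in[n+1-M,\ n+1-D]$, which forces $S^+\ge D\ge nh$. Coverage requires $N-N_1<k_n$, and hence
$$\gamma nh\le2+S^-+|R|+N_1.$$
Given $\xi_s=1$, this has probability at most $11\eta/\gamma$, by (13) and Markov's inequality. A union bound over $s$ yields
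$$\mathbb P(\ell_{n+1}=1,\ V_{n+1}\le\widehat q_n)\le\kappa\lambda M\cdot11\eta/\gamma\le22\eta^2h/\gamma.$$

Class 0 contributes at most $\pi_0$. Combining these bounds with (11) and (12),
$$\mathbb P(V_{n+1}\le\widehat q_n)\le p-\frac{\gamma\eta h}8+\frac{30\eta^2h}\gamma\le p-\frac{\gamma\eta h}{16}.$$
This proves Theorem 3. ∎

## Appendix C. Construction of the balanced binary process

We now prove Proposition 4. Appendix C.1 gives a binary sequence with regular partial sums. Appendix C.2 moves its long-range part onto sparse lags, and Appendix C.3 restores binary values. Appendix C.4 verifies the two claimed bounds. Constants depend on $p$ but not on $n$.

### C.1 Rounding along a random tree

Let $(\omega_t)_{t\in\mathbb Z}$ be iid uniform labels on $[0,1]$. Let $a_t$ and $b_t$ be the distances from $t$ to the nearest sites on its left and right with smaller labels. Define
$$c(a,b)=\lfloor p(a+b)\rfloor-\lfloor pa\rfloor-\lfloor pb\rfloor\in\{0,1\},\qquad Z_t=c(a_t,b_t).$$
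If all labels strictly between $s$ and $s'$ exceed both $\omega_s$ and $\omega_{s'}$, then
$$\sum_{s<t<s'}Z_t=\lfloor p(s'-s)\rfloor.$$
This follows by induction on $s'-s$, splitting at the smallest interior label.

Consider the sites of $[1,n]$ that are running minima from the left or from the right. They include $1$ and $n$, and the identity applies between consecutive ones. Thus $|\sum_{t=1}^nZ_t-np|$ is at most their number, and
$$\mathbb E\Big|\sum_{t=1}^nZ_t-np\Big|\le2(1+\log n). \tag{14}$$
As this holds for every $n$, $\mathbb EZ_t=p$.

Define the level $j_t$ by $2^{j_t-1}<a_t+b_t\le2^{j_t}$. Since $\mathbb P(a_t>m)=1/(m+1)$, we have $\mathbb P(j_t>j)\le2^{2-j}$. Fix a large integer $j_0$, depending only on $p$, and put $J=\max\{j_0,\lceil\log_2n\rceil\}$. The variables
$$\sigma_t^-=Z_t\mathbf 1\{j_t\le j_0\},\qquad \sigma_t^+=(1-Z_t)\mathbf 1\{j_t\le j_0\}$$
depend on labels within distance $2^{j_0}$ of $t$. For $j_0$ large, both have mean at least $\gamma/2$.

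### C.2 Relocation to sparse lags

For $j_0<j\le J$, put
$$\mu_j=j^{1/4},\qquad \rho_j=\mu_j2^{-j},\qquad r_j=\lceil20\mu_j\rceil.$$
At level $j$, call a site *marked* if its label is at most $\rho_j$. Let $\mathcal T_j$ consist of the sets $T\subset\mathbb Z$ with $3\le|T|\le r_j$ and $2^{j-1}<\max T-\min T\le2^j$. Let $t(T)$ be the site of $T$ with the largest label, and define
$$w(T)=(-1)^{|T|-3}\,c\{t(T)-\min T,\ \max T-t(T)\}\,\mathbf 1\{\text{all sites of }T\text{ are marked}\},$$
$$P_t^j=\sum_{T\in\mathcal T_j:\ t(T)=t}w(T).$$
Note that $w(T)=0$ if $t(T)$ is an endpoint of $T$.

If at most $r_j$ sites within distance $2^j$ of $t$ are marked, then
$$P_t^j=Z_t\mathbf 1\{j_t=j,\ \omega_t\le\rho_j\}. \tag{15}$$
Indeed, the upper restriction on $|T|$ is then vacuous. For fixed endpoints, the alternating sum runs over all subsets of the interior sites with labels below $\omega_t$. It vanishes unless there are no such sites, that is, unless the endpoints are $t-a_t$ and $t+b_t$.

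For $j_0$ large, there is a deterministic set $B_j\subset\{0,\ldots,2^{j+1}\}$ with
$$|B_j|\le2^{j+3}\,2^{-j/(2r_j)} \tag{16}$$
that contains a translate of $-T$ for every $T\in\mathcal T_j$. To see this, include each integer independently with probability $2^{-j/(2r_j)}$. Then (16) holds with probability at least $1/2$. Each $-T$ has at least $2^j/r_j^2$ disjoint translates in the range, and each is included with probability at least $2^{-j/2}$. The probability that some shape is missed is thus at most $(2^j+1)^{r_j}\exp(-2^{j/2}/r_j^2)<1/2$.

Choose $x(T)$ with $x(T)-T\subset B_j$ and $x(T+s)=x(T)+s$. Define three stationary integer-valued sequences:
$$Y_t^{j,0}=Z_t\mathbf 1\{j_t=j,\ \omega_t>\rho_j\},\qquad Y_t^{j,1}=\sum_{T\in\mathcal T_j:\ x(T)=t}w(T),$$
$$Y_t^{j,2}=Z_t\mathbf 1\{j_t=j,\ \omega_t\le\rho_j\}-P_t^j.$$
Thus $Y^{j,1}$ contains the terms of $P^j$ at new locations, and $Y^{j,2}$ is the truncation error. We have
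$$\sum_{T\in\mathcal T_j:\ \min T=0}\mathbb E|w(T)|\le\rho_j(1+\rho_j)^{2^j}\le\rho_j\exp(\mu_j). \tag{17}$$
By translation invariance, (17) bounds both $\mathbb E|P_t^j|$ and $\mathbb E|Y_t^{j,1}|$. Hence $\mathbb E|Y_t^{j,i}|\le2^{-j/2}$ for $i=1,2$, when $j_0$ is large.

From now on, a star denotes replacement of $\omega_0$ by an independent copy. This replacement changes $Y_t^{j,1}$ only for $t\in B_j$. It changes $Y_t^{j,0}$ and $Y_t^{j,2}$ only for $|t|\le2^j$.

**Lemma 6 (Expected total changes).** *Let $m_{j,i}=\sum_t\mathbb E|Y_t^{j,i}-(Y_t^{j,i})^*|$. Then*
$$m_{j,0}\le C2^{-j}\exp(-\mu_j/5),\qquad m_{j,1}\le2\rho_j\exp(2\mu_j),\qquad m_{j,2}\le16\rho_j\exp(-\mu_j).$$

*Proof.* By stationarity and symmetry, $m_{j,0}=2\sum_s\mathbb P\{Y_0^{j,0}=1,\ (Y_0^{j,0})^{(s)}=0\}$. Suppose $Y_0^{j,0}=1$ and $\omega_0=x$. A change requires either $s\in\{-a_0,0,b_0\}$, or $s\in(-a_0,b_0)$ and a new label below $x$. Moreover
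$$\mathbb P(j_0'=j\mid\omega_0=x)=\sum_{2^{j-1}<m\le2^j}(m-1)x^2(1-x)^{m-2}\le4^jx^2\exp(-2^{j-2}x),$$
where $j_0'$ denotes the level of site $0$. Substituting $y=2^jx$ gives
$$m_{j,0}\le2^{1-j}\int_{\mu_j}^\infty y^2(3+y)\exp(-y/4)\,dy,$$
which proves the first bound.

Only sets containing $0$ contribute to $m_{j,1}$. Hence $m_{j,1}\le2\rho_j(1+\rho_j)^{2^{j+1}}$, which proves the second bound.

The sequence $Y^{j,2}$ is determined by the marked sites and their labels. It changes only if $0$ is marked in one of the two configurations. At the cost of a factor two, suppose that this is the original configuration. Let $N$ be its number of marked sites in $[-2^{j+1},2^{j+1}]$; the other configuration has no more. By (15) and a count of subsets, both configurations satisfy $\sum_{|t|\le2^j}|Y_t^{j,2}|\le2^N\mathbf 1\{N>r_j\}$. Therefore
$$m_{j,2}\le4\rho_j2^{-r_j}\,\mathbb E(4^N\mid\omega_0\le\rho_j)\le16\rho_j2^{-r_j}\exp(12\mu_j)\le16\rho_j\exp(-\mu_j).\qquad∎$$

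### C.3 Restoring binary values

Let $\Lambda_t^\pm=\sum_{j_0<j\le J}\sum_{i=1,2}(Y_t^{j,i})_\pm$, where the subscripts denote positive and negative parts. For $j_0$ large, $\mathbb E\Lambda_t^\pm\le\gamma/8$. This is the last requirement on $j_0$.

Treat $\Lambda^\pm$ as arrivals to two queues with service opportunities $\sigma^\pm$. The queue lengths and outputs are
$$Q_t^\pm=\sup_{d\ge0}\sum_{t-d<s\le t}(\Lambda_s^\pm-\sigma_s^\pm),\qquad O_t^\pm=Q_{t-1}^\pm+\Lambda_t^\pm-Q_t^\pm.$$
The suprema are finite by the ergodic theorem, and $O_t^\pm=\min\{\sigma_t^\pm,\ Q_{t-1}^\pm+\Lambda_t^\pm\}$. Define
$$I_t=\sigma_t^-+O_t^+-O_t^-+\sum_{j_0<j\le J}Y_t^{j,0}.$$
The positive queue only fills zeros at sites of level at most $j_0$, and the negative queue only removes ones at such sites. Hence $I_t\in\{0,1\}$. The process is stationary, and it is causal in the innovations $\varepsilon_t=\omega_{t+2^J}$.

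We need a bound on the memory of the queues. Fix one sign and drop it from the notation. Let $\tau_t$ be the largest $d\ge0$ such that
$$\sum_{t-d<s\le t}\big(\Lambda_s+\Lambda_s^*-\min\{\sigma_s,\sigma_s^*\}\big)\ge0. \tag{18}$$

**Lemma 7 (Memory of the queues).** *There is a constant $C_1$ such that, for all $t$, $q\ge2$ and $l\ge1$,*
$$\mathbb P(\tau_t\ge l)\le\{\exp(C_1\sqrt q)/l\}^q.$$
*Moreover, $\mathbb EQ_t\le C$.*

*Proof.* Fix $j$ and $i\in\{1,2\}$. Over an interval of at most $2^j$ sites, the sum of $|Y_t^{j,i}|$ is at most $N^{r_j}$, where $N$ counts the marked sites within distance $2^{j+1}$ of the interval. This count is binomial with mean at most $5\mu_j$, so $\|N\|_m\le C(\mu_j+m)$. The sum therefore has $L^{2q}$ norm at most $(Cqr_j)^{r_j}$.

Let $S$ be the sum of $(Y_t^{j,i})_\pm$ over $d$ consecutive sites. If $d\ge2^j$, divide them into blocks of length at most $2^j$. The block sums form three families, each consisting of independent variables. The Marcinkiewicz–Zygmund inequality states that $\|\sum_iX_i\|_q\le C(q\sum_i\|X_i\|_q^2)^{1/2}$ for independent centered $X_i$. It gives
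$$\|S-\mathbb ES\|_q\le C\sqrt{qd2^{-j}}\,(Cqr_j)^{r_j}.$$
If $d<2^j$, then $\mathbb P(S\ne0)\le d2^{-j/2}$, and Hölder's inequality gives
$$\|S\|_q\le(Cqr_j)^{r_j}(d2^{-j/2})^{1/(2q)}.$$
In both cases,
$$\|S-\mathbb ES\|_q\le C\sqrt{qd}\;2^{-j/(4q)}(Cqr_j)^{r_j}.$$

By Young's inequality,
$$r_j\log(Cqr_j)\le Cj^{1/3}+Cj^{1/4}\log q\le \frac j{16q}+C\sqrt q.$$
Summing over $j$ and $i$ therefore yields
$$\Big\|\sum_{t=1}^d(\Lambda_t-\mathbb E\Lambda_t)\Big\|_q\le\exp(C\sqrt q)\sqrt d. \tag{19}$$
The same bound holds for $\Lambda^*$, and for the bounded, finitely dependent sequence $\sigma$.

The sequences $\sigma$ and $\sigma^*$ differ at no more than $2^{j_0+1}+1$ sites, and $2\mathbb E\Lambda_t-\mathbb E\sigma_t\le-\gamma/4$. By Markov's inequality, (18) has probability at most $\{\exp(C\sqrt q)/\sqrt d\}^q$ for each $d\ge1$. Replace $q$ by $2q+4$ and sum over $d\ge l$ to obtain the first claim.

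Finally, $Q_t\le\sum_{l\ge0}\Lambda_{t-l}\mathbf 1\{\tau_t>l\}$. The Cauchy–Schwarz inequality, (19) with $d=1$, and the first claim with $q=4$ give $\mathbb EQ_t\le C$. ∎

### C.4 Dependence and partial sums

*Proof of Proposition 4.* We first bound $\sum_t\|I_t-I_t^*\|_2$. The term $\sigma^-$ contributes at most $2^{j_0+1}+1$. The sequence $Y^{j,0}$ is binary, so by Cauchy–Schwarz and Lemma 6 it contributes at most
$$\{(2^{j+1}+1)m_{j,0}\}^{1/2}\le C\exp(-\mu_j/10).$$
This is summable in $j$.

Consider either queue. Pass from its original inputs to the starred inputs in finitely many steps: first replace $\sigma$, and then replace the sequences $Y^{j,i}$ one at a time. At every stage, arrivals are at most $\Lambda+\Lambda^*$ and service opportunities are at least $\min\{\sigma,\sigma^*\}$.

The output at $t$ equals one exactly when there is a service opportunity at $t$ and, on some nonempty interval ending at $t$, arrivals are at least as numerous as service opportunities. At every stage, it is therefore determined by the inputs on $[t-\tau_t,t]$.

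Suppose that one step alters the inputs only at times in a deterministic set $B$, and alters at most $m$ outputs in expectation. For an integer $l_0\ge0$, apply Cauchy–Schwarz on $B+[0,l_0]$ and Lemma 7 elsewhere. The sum over $t$ of the $L^2$ norms of the output changes is then at most
$$\sqrt{|B+[0,l_0]|\,m}+|B|\sum_{l>l_0}\{\exp(C_1\sqrt q)/l\}^{q/2}. \tag{20}$$
For the step that replaces $\sigma$, take $l_0=0$ and $q=4$, and use the trivial bound $|B|\le2^{j_0+1}+1$ in place of the first term. This step contributes a constant.

Adding one arrival to a queue changes at most one output. Indeed, the queue is longer by one until the first otherwise unused service opportunity, and agrees with the original queue afterwards. For the step that replaces $Y^{j,i}$, we may thus take $m=m_{j,i}$. Choose $q=4j$ and $l_0=\lceil2\exp(2C_1\sqrt j)\rceil$. Since $|B|\le2^{j+2}$, the second term of (20) is at most $2^{2-j}l_0$, which is summable in $j$.

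By (16) and Lemma 6, the square of the first term of (20) is at most
$$|B_j|(l_0+1)m_{j,1}\le C\mu_j\exp\Big(2j^{1/4}+2C_1j^{1/2}-\frac{\log2}{42}\,j^{3/4}\Big)\qquad(i=1),$$
$$(2^{j+1}+1+l_0)\,m_{j,2}\le C\mu_j\exp(-j^{1/4})\qquad(i=2).$$
The square roots of both bounds are summable in $j$. The FDM sum of $(I_t)$ is therefore bounded independently of $J$, and hence of $n$.

For the partial sums, the definitions give
$$I_t-Z_t\mathbf 1\{j_t\le J\}=\sum_{j_0<j\le J}(Y_t^{j,1}-P_t^j)+(Q_{t-1}^+-Q_t^+)-(Q_{t-1}^--Q_t^-).$$
Sum over $1\le t\le n$. The queue terms telescope and have bounded expected absolute value by Lemma 7.

A set $T\in\mathcal T_j$ contributes only if exactly one of $x(T)$ and $t(T)$ lies in $[1,n]$. Both lie in $[\min T,\ \min T+2^{j+1}]$, so at most $2^{j+2}$ values of $\min T$ are possible. By (17), level $j$ contributes at most $4\mu_j\exp(\mu_j)$ in expected absolute value. Together with (14) and $n\mathbb P(j_t>J)\le4$, this gives
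$$\mathbb E\Big|\sum_{t=1}^nI_t-np\Big|\le C+2\log n+4J^{5/4}\exp(J^{1/4})\le C_pn^{1/4}.\qquad∎$$
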